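\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{thmtools,thm-restate}
\usepackage[hypertexnames=false]{hyperref}

\declaretheorem[parent=section,name=Theorem]{theorem}
\declaretheorem[sibling=theorem,name=Lemma]{lemma}
\declaretheorem[sibling=theorem,name=Observation]{observation}
\declaretheorem[name=Question]{question}

\newcommand{\NP}{\textsf{NP}}
\newcommand{\GF}{\mathbf{F}_2}
\newcommand{\va}{\mathbf{a}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Sig}{Sig}

\title{Listing the signatures of quadratic\\ and higher-degree XOR-CNF's}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The signature of a truth assignment records which clauses of a formula it satisfies.
Creignou, Defrain, Olive and Vilmin listed the signatures of an XOR-CNF with polynomial delay by solving linear systems.
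We ask what happens when an XOR-clause may add up conjunctions of at most $d$ variables, so that the signatures form the image of a polynomial map of degree $d$ over $\GF$.
For $d=2$, recognizing a signature is already \NP-complete.
We nevertheless give a deterministic algorithm for this case which lists all signatures, each with an assignment producing it, with polynomial delay and exponential space.
For every fixed $d$, we achieve incremental-polynomial time and polynomial space.
For unbounded $d$, we achieve incremental quasi-polynomial time, and we rule out total-polynomial time under the Satisfiability Hypothesis of Stearns and Hunt.
Finally, the best exponent of the number of signatures in the running time of a randomized algorithm is either $1$ for all $d$ or $\Theta(d)$, according to whether or not polynomial systems of bounded degree can be solved in randomized subexponential time.

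\vskip5pt\noindent{\bf Keywords:} algorithmic enumeration, XOR-CNF, signatures, polynomial delay, polynomial maps, Walsh--Hadamard transform.
\end{abstract}

\section{Introduction}

Let $\varphi=C_1\land\dots\land C_m$ be a conjunction of Boolean constraints.
Each assignment $\va$ of its variables produces a \emph{signature} $\sigma_\varphi(\va)=(C_1(\va),\dots,C_m(\va))\in\{0,1\}^m$.
The number $N$ of distinct signatures may be exponential in the size $\|\varphi\|$ of the formula, and yet far smaller than the number of assignments.
One therefore tries to list them in \emph{total-polynomial time}, that is, in time polynomial in $\|\varphi\|+N$.
It is better to obtain the first $i$ of them in time polynomial in $\|\varphi\|+i$ (\emph{incremental-polynomial time}), and better still to spend time polynomial in $\|\varphi\|$ between outputs (\emph{polynomial delay})~\cite{JYP88}.

B\'erczi et al.~\cite{BBC21} obtained polynomial delay for tractable families of CNF's, such as 2-CNF's.
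For $d$-CNF's with $d$ fixed they obtained incremental-polynomial time, with an exponent quadratic in $d$.
Creignou, Defrain, Olive and Vilmin~\cite{CDOV25} turned to XOR-CNF's, whose clauses are linear equations over $\GF$.
They listed all signatures with polynomial delay, and the maximal ones in incremental-polynomial time.
For Horn formulas, listing the maximal signatures has since been shown to be intractable~\cite{DJM26}.

These algorithms for listing all signatures rest on one of two properties.
Polynomial delay comes from flashlight search, which needs a polynomial-time satisfiability test.
The algorithm for $d$-CNF's branches on all the variables of some disjoint clauses, and so it needs short clauses.
Both properties are lost as soon as XOR-clauses and 2-clauses occur in the same formula: the clauses are long, and satisfiability is \NP-complete~\cite{Sch78}.

The algebraic view taken in~\cite{CDOV25} suggests a common setting.
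Let us allow an XOR-clause to add up conjunctions of at most $d$ variables, as in $x_1x_2+x_2x_3+x_4=1$ for $d=2$, and say that the resulting XOR-CNF has \emph{degree} $d$.
The number of variables in a clause is not restricted.
Degree one is the case of~\cite{CDOV25}, and any constraint on $d$ variables is a single clause of degree $d$.
We ask: \emph{does the efficient enumeration of the signatures of an XOR-CNF depend on linearity, or is low degree enough?}
To our knowledge this question has not been considered.
The size and the entropy of images of polynomial maps have been studied~\cite{CHW11,DGRV11}, but with running times measured in the input only.

Our main result is that polynomial delay survives in degree two, that is, for \emph{quadratic} XOR-CNF's.

\begin{restatable}{theorem}{thmquadratic}\label{thm:quadratic}
There is a deterministic polynomial-delay algorithm listing the signatures of a quadratic XOR-CNF, each together with an assignment that produces it.
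\end{restatable}

The theorem covers arbitrary mixtures of linear XOR-clauses, 2-clauses, disjunctions of two linear XOR-clauses, and ternary majority or not-all-equal constraints.
Thus polynomial delay is possible although deciding whether the all-one sequence will be output is \NP-complete.
The algorithm may use exponential space.

In place of satisfiability tests, the proof uses counting.
The number of models of \emph{one} quadratic equation is easy to compute~\cite{EK90}, and a system can be counted through the linear combinations of its equations; see e.g.~\cite{Woo98,Wil18}.
This gives access to the Walsh--Hadamard transform of a function whose support is the set of signatures.
Known sparse transforms~\cite{CI17} then recover this support in time $N^{1+\delta}\|\varphi\|^{O(1)}$ for any fixed $\delta>0$, or in time $N\|\varphi\|^{O(1)}$ using randomness.
Three more things are needed for Theorem~\ref{thm:quadratic}: a deterministic bound linear in $N$, the assignments, and a way to release signatures long before all of them are known.

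In higher degree we use a different argument.
It shows that when there are few signatures, none of them is produced by too small a fraction of the assignments.

\begin{restatable}{theorem}{thmbounded}\label{thm:bounded}
For every fixed $d$, the signatures of an XOR-CNF $\varphi$ of degree $d$ can be listed
\begin{enumerate}
\item deterministically, in incremental-polynomial time and polynomial space;
\item with probability at least $2/3$, by a randomized algorithm running in incremental time $i^d\cdot\|\varphi\|^{O(1)}$.
\end{enumerate}
\end{restatable}

\begin{restatable}{theorem}{thmunbounded}\label{thm:unbounded}
The signatures of an XOR-CNF $\varphi$ of arbitrary degree can be listed deterministically in incremental time $\|\varphi\|^{O(\log(i+1))}$ and polynomial space.
\end{restatable}

We complement these algorithms with two limitations.
First, the exponent $d$ in Theorem~\ref{thm:bounded} is optimal up to a constant factor, unless polynomial systems of every fixed degree can be solved in randomized time subexponential in the number of variables.
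If they can, the exponent can be brought arbitrarily close to $1$ in every degree (Theorem~\ref{thm:exponent}).
Second, Theorem~\ref{thm:unbounded} gives total time $2^{O(\log^2(\|\varphi\|+N))}$, and the square cannot be replaced by a smaller power under the Satisfiability Hypothesis (Theorem~\ref{thm:sh}).

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes notation and states the two external results that our algorithms use.
Theorem~\ref{thm:quadratic} is proved in Section~\ref{sec:quadratic}, and Theorems~\ref{thm:bounded} and~\ref{thm:unbounded} in Section~\ref{sec:higher}.
Section~\ref{sec:discussion} contains the limitations and some open questions.

\section{Preliminaries}\label{sec:prelim}

Binary sequences are viewed as vectors over $\GF$.
The $j^\text{th}$ entry of $u$ is $u[j]$, and $u\cdot v=\sum_j u[j]v[j]\in\GF$.
Logarithms are in base two.

\paragraph{Enumeration complexity.}
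Enumeration algorithms do not repeat solutions.
Such an algorithm runs in \emph{incremental time} $T(i)$ if, for every $i\geq1$, after $T(i)$ steps it has output $i$ solutions or has halted.
Its total time is then at most $T(N+1)$.
A bound on the delay also applies before the first output and after the last one.
We work on a random-access machine and store sets of vectors in tries, so that an insertion or a lookup takes time polynomial in the length of a vector.

\paragraph{XOR-formulas.}
Let $x_1,\dots,x_n$ be Boolean variables.
A \emph{term} is a product of variables, the empty product being $1$.
An \emph{XOR-clause} is an equation $t_1+\dots+t_k=b$ over $\GF$, given by its list of terms $t_1,\dots,t_k$ and by $b\in\GF$.
An \emph{XOR-CNF} is a conjunction $\varphi=C_1\land\dots\land C_m$ of XOR-clauses.
It has \emph{degree} $d$ if each term has at most $d$ variables.
We write $\|\varphi\|$ for the length of its encoding, and assume $\|\varphi\|\geq\max(n,m,2)$.
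Polynomials are always reduced using $x_j^2=x_j$.
Each function from $\GF^n$ to $\GF$ is represented by exactly one reduced polynomial.

\paragraph{Signatures.}
The truth value of the clause $t_1+\dots+t_k=b$ is the polynomial $t_1+\dots+t_k+b+1$.
Hence, if $\varphi$ has degree $d$, then each coordinate of $\sigma_\varphi\colon\GF^n\to\GF^m$ has degree at most $d$, and every map with this property arises in this way.
We denote the image of $\sigma_\varphi$ by $\Sig(\varphi)$ and its size by $N$.
Note that $1\leq N\leq2^n$.
A \emph{witness} of $\sigma\in\GF^m$ is an assignment producing $\sigma$, and the \emph{weight} $w(\sigma)$ is the number of witnesses of $\sigma$.
The signatures are the vectors of positive weight.

Let $Q\subseteq\GF^n$ be a nonempty affine subspace, given by equations.
Gaussian elimination yields an affine bijection from some $\GF^r$ onto $Q$.
Substituting it in $\varphi$ gives a formula $\varphi|_Q$ of degree $d$, whose signatures are those produced by the assignments in $Q$.
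For fixed $d$, this substitution takes polynomial time.

\paragraph{Small-bias sets.}
A multiset $Y$ of vectors of $\GF^n$ is \emph{$\varepsilon$-biased} if $|\E_{y\in Y}(-1)^{v\cdot y}|\leq\varepsilon$ for every nonzero $v\in\GF^n$.

\begin{theorem}[Alon, Goldreich, H\aa stad and Peralta~\cite{AGHP92}]\label{thm:aghp}
For all $n,k\geq1$ there is an $(n/2^k)$-biased multiset of $2^{2k}$ vectors of $\GF^n$, each of which can be computed from its index in time polynomial in $n+k$.
\end{theorem}

The construction uses an irreducible polynomial of degree $k$ over $\GF$, which can be found in deterministic time polynomial in $k$~\cite{Sho90}.

\begin{theorem}[Viola~\cite{Vio09}]\label{thm:viola}
Let $y_1,\dots,y_d$ be drawn independently and uniformly from an $\varepsilon$-biased multiset, and let $\va$ be uniform in $\GF^n$.
For every polynomial $p$ of degree at most $d$,
\[
\bigl|\E(-1)^{p(y_1+\dots+y_d)}-\E(-1)^{p(\va)}\bigr|\leq16\,\varepsilon^{1/2^{d-1}}.
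\]
\end{theorem}

\section{Signatures of quadratic XOR-CNF's}\label{sec:quadratic}

Throughout this section $\varphi$ is quadratic, algorithms are deterministic, and $O^*$ hides factors polynomial in $\|\varphi\|$.
We first compute all signatures in time $O^*(N)$, then find their witnesses, and finally control the delay.
Note that evaluating random assignments would not achieve even the first step.
The formula $\bigwedge_{j=1}^m(x_{2j-1}x_{2j}=1)$ has $N=2^m$ signatures, and the all-one signature appears with probability $N^{-2}$.

We begin with a classical fact, whose short proof we recall.

\begin{lemma}[see~\cite{EK90}]\label{lem:gauss}
Given a polynomial $q$ of degree at most two, the integer $\sum_{\va}(-1)^{q(\va)}$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
If $q$ is a constant $b$ in $n$ variables, the sum is $(-1)^b2^n$.
If $q$ has degree exactly one, the sum is $0$.
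Otherwise $q$ contains a term $xy$, and we can write
\[
q=xy+xf+yg+h=(x+g)(y+f)+fg+h,
\]
where $f,g,h$ involve neither $x$ nor $y$, and $f,g$ have degree at most one.
For any values of the other variables, the sum of $(-1)^{(x+g)(y+f)}$ over $x$ and $y$ is $2$.
So the sum for $q$ is twice the sum for $fg+h$, which has degree at most two and two fewer variables.
\end{proof}

Computing a single weight is \NP-hard.
However, if the vectors of $\GF^m$ are distributed into buckets by a linear map, then the total weights of all the buckets can be computed at polynomial cost per bucket.

\begin{lemma}\label{lem:buckets}
Given $L\in\GF^{s\times m}$ with $s\leq m+1$, the numbers $w_L(z)=\sum_{\sigma:L\sigma=z}w(\sigma)$ for all $z\in\GF^s$ can be computed in time $O^*(2^s)$.
\end{lemma}

\begin{proof}
For $\mu\in\GF^s$, let $G(\mu)=\sum_{\va}(-1)^{\mu\cdot L\sigma_\varphi(\va)}$.
The exponent is a linear combination of the coordinates of $\sigma_\varphi$, so Lemma~\ref{lem:gauss} gives $G(\mu)$ in polynomial time.
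Since $2^{-s}\sum_\mu(-1)^{\mu\cdot u}$ is $1$ for $u=0$ and $0$ otherwise, we have
\[
w_L(z)=2^{-s}\sum_{\mu\in\GF^s}(-1)^{\mu\cdot z}G(\mu).
\]
The fast Walsh--Hadamard transform evaluates all these sums with $s2^s$ additions and subtractions of integers of $O(n+s)$ bits.
\end{proof}

We now choose the buckets.
Given $U\subseteq\GF^m$, say that a matrix $L$ \emph{isolates} $\sigma\in U$ if $L\sigma\neq L\tau$ for every other $\tau\in U$.
The next lemma uses the method of conditional expectations, as is usual in deterministic hashing~\cite{AN96}.
We cannot afford to inspect all the pairs of elements of $U$, so we count them in groups.

\begin{lemma}\label{lem:hash}
Given a nonempty set $U\subseteq\GF^m$, one can compute in time $O^*(|U|)$ a matrix $L$ with $s=\lceil\log|U|\rceil+1$ rows that isolates at least half of the elements of $U$.
\end{lemma}

\begin{proof}
We choose the rows one at a time.
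Let $L'$ consist of the rows chosen so far, and say that a pair $\{\sigma,\tau\}$ of distinct elements of $U$ \emph{collides} if $L'\sigma=L'\tau$.
We construct a next row $\lambda$ that \emph{separates} at least half of the colliding pairs, in the sense that $\lambda\cdot\sigma\neq\lambda\cdot\tau$.

The \emph{level} of a pair is the largest $j$ such that $\sigma[j]\neq\tau[j]$.
Whether a pair of level $j$ is separated depends only on $\lambda[1],\dots,\lambda[j]$.
Moreover, once $\lambda[1],\dots,\lambda[j-1]$ are fixed, exactly one value of $\lambda[j]$ separates it.
For $j=1,\dots,m$ in this order, we pick a value of $\lambda[j]$ separating at least half of the colliding pairs of level $j$.

To evaluate a candidate value of $\lambda[j]$, group the elements $\sigma\in U$ by the key $(L'\sigma,\sigma[j+1],\dots,\sigma[m])$.
In each group, let $c_{be}$ count the elements with $\sigma[j]=b$ and $\sum_{h\leq j}\lambda[h]\sigma[h]=e$.
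The number of separated colliding pairs of level $j$ is the sum of $c_{00}c_{11}+c_{01}c_{10}$ over the groups.
It is thus obtained in time $O^*(|U|)$, and we need $2ms$ such evaluations in all.

After $s$ rows, at most $\binom{|U|}{2}/2^s<|U|/4$ pairs collide.
They cover fewer than $|U|/2$ elements, and all other elements are isolated.
\end{proof}

The next two lemmas follow patterns known from sparse Fourier transforms.
The first hashes and then subtracts known values, as in~\cite{SHV13}.
The second refines the support one bit at a time, as in~\cite{KM93} and, for nonnegative vectors, in~\cite{PW16}.

\begin{lemma}\label{lem:weights}
Given a set $T$ with $\Sig(\varphi)\subseteq T\subseteq\GF^m$, the weights of all elements of $T$ can be computed in time $O^*(|T|)$.
\end{lemma}

\begin{proof}
Let $U\subseteq T$ be the set of elements whose weight is still unknown; initially $U=T$.
While $U$ is nonempty, compute $L$ by Lemma~\ref{lem:hash} and $w_L$ by Lemma~\ref{lem:buckets}.
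Here $2^s<4|U|$.
For each $\tau\in T\setminus U$, subtract $w(\tau)$ from the entry of $w_L$ indexed by $L\tau$.
Since $w$ vanishes outside $T$, the entry indexed by $z$ is now the total weight of the elements $\sigma\in U$ with $L\sigma=z$.
This reveals the weight of each isolated element, which we remove from $U$.
A round takes time $O^*(|T|)$ and at least halves $U$, so there are at most $m+1$ rounds.
\end{proof}

\begin{lemma}\label{lem:budget}
Given an integer $K\geq1$, one can decide in time $O^*(K)$ whether $N\leq K$, and if so compute $\Sig(\varphi)$.
\end{lemma}

\begin{proof}
Let $S_j=\Sig(C_1\land\dots\land C_j)$, where $S_0$ consists of the empty sequence.
We have $S_j\subseteq S_{j-1}\times\GF$ and $|S_j|\leq N$.
For $j=1,\dots,m$, apply Lemma~\ref{lem:weights} to $C_1\land\dots\land C_j$ with $T=S_{j-1}\times\GF$, and obtain $S_j$ as the set of elements of positive weight.
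If $|S_j|>K$, stop and report that $N>K$.
If this never happens, return $S_m$.
Each set $T$ has size at most $2K$.
\end{proof}

So far, we know that a signature exists only because a computed integer is positive.
Searching for the witnesses one at a time would take time $O^*(N^2)$.
Instead we look for an affine subspace in which many signatures have exactly one witness.
This strategy is borrowed from the computation of witnesses for Boolean matrix products by Alon and Naor~\cite{AN96}.

\begin{lemma}\label{lem:witness}
Given $\Sig(\varphi)$, one can compute a witness for every signature in total time $O^*(N)$.
\end{lemma}

\begin{proof}
We may assume $n\geq1$.
For a possibly empty affine subspace $Q\subseteq\GF^n$, let $w_Q(\sigma)$ be the number of witnesses of $\sigma$ in $Q$.
These numbers can be computed for all signatures in time $O^*(N)$: they vanish if $Q$ is empty, and otherwise we apply Lemma~\ref{lem:weights} to $\varphi|_Q$ with $T=\Sig(\varphi)$.
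Let $\varepsilon=1/(2n+4)$ and $\rho=(1+\varepsilon)/4$.
By Theorem~\ref{thm:aghp}, we can construct an $\varepsilon$-biased multiset $Y$ in $\GF^n$ in time polynomial in $n$.

We proceed in rounds.
Let $U\neq\emptyset$ be the set of signatures still lacking a witness.
The integer $\lceil\log w(\sigma)\rceil+2$ lies in $\{2,\dots,n+2\}$, so it takes a common value $c$ on a set $U'\subseteq U$ of size at least $|U|/(n+1)$.
For $0\leq j\leq c$, define
\[
\Phi_j(Q)=\sum_{\sigma\in U'}\Bigl(2^{-j}w_Q(\sigma)-\rho^j\,w_Q(\sigma)\bigl(w_Q(\sigma)-1\bigr)\Bigr).
\]
For $\sigma\in U'$, the number $\xi=w(\sigma)/2^c$ lies in $(1/8,1/4]$.
As $(1+\varepsilon)^c\leq e^{1/2}<2$, the contribution of $\sigma$ to $\Phi_c(\GF^n)$ is at least $\xi-2\xi^2\geq\xi/2\geq1/16$.
Hence $\Phi_c(\GF^n)\geq|U'|/16$.

Given $Q$ and $j\geq1$, draw $y\in Y$ and $b\in\GF$ independently and uniformly, and let $Q'=\{\va\in Q:y\cdot\va=b\}$.
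A point of $Q$ belongs to $Q'$ with probability $1/2$.
Two distinct points $\va,\va'$ of $Q$ both belong to $Q'$ with probability $\frac12\Pr[y\cdot(\va+\va')=0]\leq\rho$.
Since $w_Q(\sigma)(w_Q(\sigma)-1)$ counts ordered pairs of distinct witnesses, we get
\[
\E\,\Phi_{j-1}(Q')\geq\Phi_j(Q).
\]
By trying all $2|Y|$ choices, we find in time $O^*(N)$ a subspace $Q'$ with $\Phi_{j-1}(Q')\geq\Phi_j(Q)$.

Starting from $\GF^n$ and doing this $c$ times, we reach a subspace $Q$ such that
\[
\sum_{\sigma\in U'}w_Q(\sigma)\bigl(2-w_Q(\sigma)\bigr)=\Phi_0(Q)\geq|U'|/16.
\]
A summand equals $1$ if $w_Q(\sigma)=1$, and is at most $0$ otherwise.
So at least $|U'|/16$ elements of $U'$ have a unique witness in $Q$.
For each such $\sigma$, the $h^\text{th}$ entry of that witness is $w_{Q_h}(\sigma)$, where $Q_h=\{\va\in Q:\va[h]=1\}$.
Thus $n$ further weight computations reveal all these witnesses.

A round takes time $O^*(N)$ and removes at least a fraction $1/(16(n+1))$ of $U$.
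Since $N\leq2^n$, there are $O(n^2)$ rounds.
\end{proof}

It remains to produce signatures early.
When the algorithm of Lemma~\ref{lem:budget} exceeds its budget, it only holds prefixes of signatures.
To obtain complete ones, we fix variables until the formula has just slightly too many signatures.
Branching when a listing algorithm runs out of budget is also the idea behind the reduction of Bringmann, Fischer and Wang~\cite{BFW26}.
They branch on a bit of the solution, whereas we branch on a variable, so our two branches may share solutions.

\begin{lemma}\label{lem:partial}
Given an integer $K\geq1$, one can compute in time $O^*(K)$ a set $S\subseteq\Sig(\varphi)$, with a witness for each element, such that $S=\Sig(\varphi)$ if $N\leq K$, and $K<|S|\leq2K$ otherwise.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:budget} to $\varphi$.
If $N\leq K$, we conclude by Lemma~\ref{lem:witness}.
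Otherwise we maintain a set $Q$, obtained from $\GF^n$ by fixing some variables, such that $\varphi|_Q$ has more than $K$ signatures.
Initially $Q=\GF^n$.
Since $K\geq1$, some variable is not fixed in $Q$, and its two values split $Q$ into $Q_0$ and $Q_1$.
Apply Lemma~\ref{lem:budget} to $\varphi|_{Q_0}$ and $\varphi|_{Q_1}$.
If one of them has more than $K$ signatures, replace $Q$ by the corresponding half and repeat.
This happens at most $n$ times.

In the end we know both $\Sig(\varphi|_{Q_0})$ and $\Sig(\varphi|_{Q_1})$, and each has size at most $K$.
Their union $S=\Sig(\varphi|_Q)$ therefore satisfies $K<|S|\leq2K$.
Lemma~\ref{lem:witness}, applied to $\varphi|_Q$, provides the witnesses.
\end{proof}

We conclude by the standard use of a queue to space out the outputs; see e.g.~\cite{CS19}.

\thmquadratic*

\begin{proof}
Consider the following process.
In phase $j=0,1,\dots$, apply Lemma~\ref{lem:partial} with $K=2^j$.
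Each returned signature that was not seen before is recorded in a trie and appended to a queue, together with its witness.
The process ends after the first phase that returns at most $2^j$ signatures.
By Lemma~\ref{lem:partial}, every signature has then entered the queue exactly once.
Let $p$ be a polynomial in $\|\varphi\|$ such that phase $j$ takes at most $2^jp$ steps.

The algorithm simulates this process, and outputs one element of the queue after every $4p$ simulated steps.
When the process ends, it outputs what remains in the queue and halts.
We only need to check that the queue is nonempty when the $i^\text{th}$ output is due and the process is still running.
Let $j=\lceil\log i\rceil$, so that $i\leq2^j<2i$.
Phases $0,\dots,j$ take fewer than $2^{j+1}p<4ip$ steps, hence they are over at that time.
Phase $j$ was not the last one, so more than $2^j\geq i$ signatures have entered the queue, while only $i-1$ have left it.
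\end{proof}

\section{Signatures of XOR-CNF's of higher degree}\label{sec:higher}

Lemma~\ref{lem:gauss} is not available in degree three, where counting the models of one equation is $\#\mathsf{P}$-complete~\cite{EK90}.
We will instead evaluate $\varphi$ on suitable sets of assignments.
The key point is that about $\log N$ linear combinations of the clauses suffice to single out a signature, however large $m$ is.

A \emph{$t$-cell} of $\varphi$ is a nonempty set of the form $\{\va:L\sigma_\varphi(\va)=z\}$, where $L\in\GF^{t\times m}$ and $z\in\GF^t$.
Membership in a cell depends only on the signature.
Hence assignments lying in disjoint cells produce distinct signatures.

\begin{lemma}\label{lem:cells}
For every integer $s\geq0$, there are $\min(N,2^s)$ pairwise disjoint $(s+1)$-cells.
\end{lemma}

\begin{proof}
Let $L$ be a uniformly random matrix with $s+1$ rows.
For $\sigma\neq\tau$, we have $L\sigma=L\tau$ with probability $2^{-s-1}$.

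Suppose that $N<2^{s+1}$, and let $\sigma$ be a signature.
The expected number of other signatures $\tau$ with $L\tau=L\sigma$ is less than one.
So some $L$ isolates $\sigma$ in $\Sig(\varphi)$, and the witnesses of $\sigma$ form an $(s+1)$-cell.
This gives $N$ disjoint cells.

Otherwise, let $U$ be a set of $2^{s+1}$ signatures.
For some $L$, at most $\binom{|U|}{2}2^{-s-1}<2^s$ pairs of elements of $U$ have the same image.
This $L$ takes more than $|U|-2^s=2^s$ values on $U$, and these values define disjoint cells.
\end{proof}

The next lemma applies two standard facts about polynomials to cells.
The first is the bound on the minimum distance of Reed--Muller codes.

\begin{lemma}\label{lem:dense}
Let $B$ be a $t$-cell of $\varphi$.
\begin{enumerate}
\item If $\varphi$ has degree $d$, then $|B|\geq2^{n-dt}$.
\item There are at most $t$ terms of $\varphi$ such that setting their variables to $1$, and all other variables to $0$, gives an assignment in $B$.
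\end{enumerate}
\end{lemma}

\begin{proof}
The indicator function of $B$ is $\prod_{j=1}^t\bigl(1+z[j]+(L\sigma_\varphi)[j]\bigr)$.
Its reduced polynomial $P$ is nonzero, and each monomial of $P$ is a product of at most $t$ terms of $\varphi$.

For the first item, take a monomial of $P$ of maximum degree $D\leq dt$.
However we fix the other $n-D$ variables, this monomial keeps coefficient $1$, so the resulting polynomial takes the value $1$ somewhere.
Hence $|B|\geq2^{n-D}$.

For the second item, take a monomial of $P$ whose set of variables is inclusion-wise minimal, and set exactly these variables to $1$.
This monomial evaluates to $1$ and all the others to $0$.
\end{proof}

All our remaining algorithms follow one scheme.
Stage $s=0,1,\dots$ generates a sequence of signatures and outputs those that have not been generated before.
The algorithm halts after stage $s$ if fewer than $2^s$ signatures have been output in total.
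Call stage $s$ \emph{good} if it generates at least $\min(N,2^s)$ distinct signatures.
In particular, a stage is good if it evaluates $\varphi$ on a set of assignments meeting each of the cells of Lemma~\ref{lem:cells}.

\begin{observation}\label{obs:scheme}
By the end of stage $\lceil\log i\rceil$, the scheme has output $i$ signatures or has halted.
It never goes beyond stage $n+1$.
If its last stage is good, then it outputs all signatures.
\end{observation}

\begin{proof}
The first two claims follow from the halting rule and from $N\leq2^n$.
If the last stage $s$ is good, then the number of outputs is at least $\min(N,2^s)$ and less than $2^s$, so it equals $N$.
\end{proof}

\thmbounded*

\begin{proof}
For the first item, consider stage $s$, and let $t=s+1$ and $k=\lceil\log n\rceil+(dt+5)2^{d-1}$.
Let $Y$ be the multiset of Theorem~\ref{thm:aghp} for this $k$.
The stage evaluates $\varphi$ on the sums $y_1+\dots+y_d$, for all $(y_1,\dots,y_d)\in Y^d$.
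The error in Theorem~\ref{thm:viola} is at most $16\cdot2^{-dt-5}=2^{-dt-1}$.
The indicator function of a $t$-cell can be written over the reals as
\[
2^{-t}\sum_{\mu\in\GF^t}(-1)^{\mu\cdot(z+L\sigma_\varphi(\va))},
\]
which is an average of functions $(-1)^p$ with $p$ of degree at most $d$.
By Lemma~\ref{lem:dense}, the fraction of our sums that lie in the cell is thus at least $2^{-dt}-2^{-dt-1}>0$.
So every stage is good.

Stage $s$ uses $2^{2kd}$ assignments, a number polynomial in $n2^s$ for fixed $d$.
Each is computed in polynomial time from an index of $2kd$ bits, and $2kd=O(n)$ because $s\leq n+1$.
To decide whether a signature is new, we generate all earlier assignments again and compare.
This squares the number of evaluations, and only requires a few indices and a counter.
We conclude by Observation~\ref{obs:scheme}.

For the second item, stage $s$ evaluates $\varphi$ on $(2s+3)2^{d(s+1)}$ independent uniform assignments, and we store the outputs in a trie.
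By Lemma~\ref{lem:dense}, a given $(s+1)$-cell is missed with probability at most $e^{-2s-3}$.
By Lemma~\ref{lem:cells}, the stage fails to be good with probability at most $2^se^{-2s-3}\leq2^{-s-3}$.
These bounds sum to $1/4$.
Stages $0,\dots,\lceil\log i\rceil$ take time $i^d\cdot\|\varphi\|^{O(1)}$, and Observation~\ref{obs:scheme} applies again.
\end{proof}

\thmunbounded*

\begin{proof}
Stage $s$ goes through all $(s+1)$-tuples whose entries are terms of $\varphi$ or the empty term.
For each tuple, it evaluates $\varphi$ on the assignment that sets exactly the variables of these terms to $1$.
By Lemma~\ref{lem:dense}, these assignments meet every $(s+1)$-cell, so the stage is good.
There are $\|\varphi\|^{O(s+1)}$ tuples, each of polynomial size since $s\leq n+1$.
We detect repetitions by generating the earlier tuples again, and conclude by Observation~\ref{obs:scheme}.
\end{proof}

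\section{Discussions}\label{sec:discussion}

Linearity is thus not needed to list all signatures efficiently.
The results of~\cite{CDOV25} on maximal signatures, on the other hand, do not extend to degree two.
As observed in~\cite{BBC21}, a formula is satisfiable exactly when the all-one sequence is its only maximal signature.
So the maximal signatures of quadratic XOR-CNF's cannot be listed in total-polynomial time unless $\mathsf{P}=\NP$.
The same holds for minimal signatures, by flipping all right-hand sides as in~\cite{CDOV25}.

We now examine how far the bounds of Section~\ref{sec:higher} can be improved.
Say that a real $\alpha$ is \emph{achievable in degree $d$} if some randomized algorithm, given an XOR-CNF $\varphi$ of degree $d$, with probability at least $2/3$ outputs exactly $\Sig(\varphi)$ and halts within time $N^\alpha\|\varphi\|^{O(1)}$.
The polynomial may depend on $d$ and $\alpha$.
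Let $\alpha_d$ be the infimum of the achievable reals.
We have shown that $\alpha_2=1$ and $1\leq\alpha_d\leq d$.
Lower bounds come from merging clauses, which raises the degree but reduces the number of signatures.

\begin{lemma}\label{lem:merge}
Fix $1\leq k\leq d$, and let $g=\lfloor d/k\rfloor$.
If $\alpha$ is achievable in degree $d$, then the satisfiability of an XOR-CNF $\psi$ of degree $k$ on $n$ variables can be decided with bounded error in randomized time $2^{\alpha n/g}\|\psi\|^{O(1)}$.
\end{lemma}

\begin{proof}
Write $\psi$ as a system $f_1=\dots=f_m=0$.
We first reduce the number of equations in the usual way; see e.g.~\cite{LPTWY17}.
Draw $n+4$ independent uniform linear combinations $h_1,\dots,h_{n+4}$ of the $f_j$.
They vanish on all models of $\psi$, and they all vanish on a given other assignment with probability $2^{-n-4}$.
So with probability at least $15/16$, their common zeros are exactly the models of $\psi$.

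Partition $\{1,\dots,n+4\}$ into $\lceil(n+4)/g\rceil$ groups of size at most $g$.
Let $\varphi$ have the clause $\prod_{j\in J}(1+h_j)=1$ for each group $J$.
Then $\varphi$ has degree $d$, can be expanded in time $n^{O(d)}$, and has $O(2^{n/g})$ signatures.
The all-one sequence is one of them if and only if the $h_j$ have a common zero.
We run the enumeration algorithm on $\varphi$ for the time that this bound on $N$ allows, and accept if that sequence appears.
The answer is correct with probability at least $\frac{15}{16}\cdot\frac23=\frac58$, which is amplified by repetition.
\end{proof}

Say that \emph{polynomial systems are subexponential} if, for all $k\geq1$ and $\delta>0$, the satisfiability of XOR-CNF's $\psi$ of degree $k$ on $n$ variables can be decided with bounded error in randomized time $2^{\delta n}\|\psi\|^{O(1)}$.
Subexponential algorithms for $k$-SAT have recently been announced; see~\cite{Gas26} and the references therein.
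As far as we know, they do not apply to systems of equations with up to $n^k$ terms each.
This property determines the growth of $\alpha_d$.

\begin{theorem}\label{thm:exponent}
If polynomial systems are subexponential, then $\alpha_d=1$ for every $d$.
Otherwise $\alpha_d=\Theta(d)$.
\end{theorem}

\begin{proof}
If the property fails for some $k$ and $\delta$, then Lemma~\ref{lem:merge} gives $\alpha_d\geq\delta\lfloor d/k\rfloor$ for all $d\geq k$.
Together with $\alpha_d\leq d$, this proves the second claim.

Assume now that the property holds, and fix $d$ and $\delta>0$.
We use the scheme of Section~\ref{sec:higher}, storing the outputs in a trie.
Stage $s$ first reduces the number of variables, in the spirit of the input reduction for polynomial sources of~\cite{CGG24}.
Let $r=d(s+1)+2s+4$, draw a uniform affine map $A\colon\GF^r\to\GF^n$, and substitute it in $\varphi$.
This gives in polynomial time a formula $\psi$ of degree $d$ on $r$ variables with $\Sig(\psi)\subseteq\Sig(\varphi)$.

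The points $A(u)$, for $u\in\GF^r$, are uniform and pairwise independent.
By Lemma~\ref{lem:dense} and Chebyshev's inequality, they all miss a given $(s+1)$-cell with probability at most $2^{d(s+1)-r}=2^{-2s-4}$.
By Lemma~\ref{lem:cells}, we thus have $|\Sig(\psi)|\geq\min(N,2^s)$, except with probability at most $2^{-s-4}$.

The stage then runs flashlight search on $\psi$, as in~\cite{CDOV25}.
That is, it traverses the tree of prefixes of signatures depth first, until $2^s$ signatures are found or the tree is exhausted.
Testing a prefix is a satisfiability problem of degree $d$ on $r$ variables.
By assumption and by repetition, it is solved in time $2^{\delta r}\|\varphi\|^{O(1)}$ with error probability at most $2^{-2s-5}/m$.
A correct traversal makes at most $2m2^s$ tests, so an error occurs with probability at most $2^{-s-4}$.

Summing over $s$, with probability at least $3/4$ no test errs and all stages are good.
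In that case stage $s$ takes time $2^{(1+\delta(d+2))s}\|\varphi\|^{O(1)}$.
By Observation~\ref{obs:scheme}, the exponent $1+\delta(d+2)$ is achievable, and $\delta$ is arbitrary.
\end{proof}

Lemma~\ref{lem:merge} also shows that Theorem~\ref{thm:quadratic} will be hard to extend to degree four.
Polynomial delay in that degree would solve quadratic systems in randomized time $2^{n/2}$, up to a polynomial factor.
The best worst-case bound we know of is Dinur's $O(2^{0.6943n})$~\cite{Din21}.
The lemma gives no such consequence in degree three.

\begin{question}
Is there a polynomial-delay algorithm for the signatures of XOR-CNF's of degree three?
\end{question}

We turn to unbounded degree.
The \emph{Satisfiability Hypothesis} of Stearns and Hunt~\cite{SH90} states that for no $\gamma<1$ can the satisfiability of CNF's of length $\ell$ be decided in deterministic time $2^{O(\ell^\gamma)}$.
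It is compatible with the recent algorithms for $k$-SAT; see~\cite{MIT26}.

\begin{theorem}\label{thm:sh}
Assume the Satisfiability Hypothesis, and let $c<2$.
Then no deterministic algorithm lists the signatures of XOR-CNF's of arbitrary degree in total time $2^{O(\log^c(\|\varphi\|+N))}$.
In particular, none runs in total-polynomial time.
\end{theorem}

\begin{proof}
We may assume $c\geq1$.
Transform a CNF of length $\ell$ into an equisatisfiable 3-CNF with $M=O(\ell)$ clauses.
The truth value of each clause is a polynomial with at most $8$ terms.
Let $g=\lceil\sqrt M\rceil$, and partition the clauses into at most $g$ groups of size at most $g$.
For each group, expand the product of its polynomials into at most $8^g$ terms, and write the XOR-clause stating that this product equals $1$.
The resulting formula $\varphi$ is built in time $2^{O(\sqrt\ell)}$ and has $N\leq2^g$ signatures.
The CNF is satisfiable if and only if the all-one sequence is one of them.
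Since $\log(\|\varphi\|+N)=O(\sqrt\ell)$, an algorithm as in the statement would decide this in time $2^{O(\ell^{c/2})}$.
\end{proof}

We end with two questions about resources.
The algorithm of Theorem~\ref{thm:quadratic} stores tables of weights as well as a queue, while the linear case needs only polynomial space~\cite{CDOV25}.
Theorem~\ref{thm:bounded} achieves polynomial space, but not polynomial delay.

\begin{question}
Can polynomial delay and polynomial space be achieved together for quadratic XOR-CNF's?
\end{question}

Finally, the deterministic algorithm of Theorem~\ref{thm:bounded} inherits an exponent $O(d^22^d)$ from Theorem~\ref{thm:viola}, against $d$ for the randomized one.

\begin{question}
Can the signatures in degree $d$ be listed deterministically in incremental time $(i\,\|\varphi\|)^{O(d)}$?
\end{question}

\end{document}
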